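# Alternating Rule Realization and Selection Can Take Non-Elementary Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizing probabilistic rules and selecting among them can be posed as one bi-convex problem, which Yu, Li, and Varshney solve by alternating minimization. They show that the objective values converge, and caution that the solver may cycle or stop at a local optimum. We show that in exact arithmetic no elementary time bound can be added to their guarantee, even when neither failure occurs. For any rational hyperparameters that leave a ridge term on both variables, we construct $K$ two-cluster rules with $O(\log K)$-bit probabilities on which every local minimizer is global. From a random starting distribution the solver converges to a global minimizer with high probability. Yet its selection is wrong on a constant fraction of the rules for a number of iterations that is a tower of twos of height $\Omega(\sqrt K)$. Dimensionality reduction does not remove the obstacle. With the realization penalty switched off, a second construction forces a tower of height $\Omega(K^{1/7})$ on an input space of four points, starting from the uniform distribution.

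## 1 Introduction

A probabilistic rule prescribes the masses of the clusters of a partition. Rules gathered from different sources may conflict, so a distribution can usually *realize* only a *selection* of them. Yu, Li, and Varshney [1] couple the two tasks through a probability variable $p$ and a weight variable $w$, and minimize over each in turn. They make each round cheap by merging inputs that no rule distinguishes, a step called group de-overlap. About the number of rounds they prove nothing. They observe that the objective decreases, name local optima and limit cycles as the remaining risks, and suggest random starts as one remedy.

There are reasons to hope for more. Descent methods on semi-algebraic problems have convergent iterates under mild conditions [2, 3]. The solver is also close to regularized reweighting [4] and to mean shift with the biweight kernel, whose convergence and asymptotic rates are understood [5]. Known lower bounds for other local methods call for some caution. The $k$-means method can need exponentially many iterations in the plane [6], randomly started gradient descent can need exponential time to pass a chain of saddles [7], and softmax policy gradient can need time doubly exponential in the effective horizon [8]. The role of degenerate saddles in otherwise benign landscapes is discussed in [9]. We know of no earlier iteration lower bound for the solver of [1].

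This paper proves two such bounds, both non-elementary and both for exact arithmetic. The first holds for all rational hyperparameters that leave a ridge term on both variables, on a rule system without spurious local minima and from a random start. The second holds without the penalty on $p$, on an input space of four points. There, de-overlap has nothing left to remove and the $p$-solver computes three weighted means.

We borrow from Du et al. [7] the idea that waiting at one saddle draws the iterate closer to the next, along with their use of mirror symmetry. Their saddles are strict, and each multiplies the waiting time by a constant. Ours are degenerate, and each exponentiates it. That passages near degenerate equilibria compose exponentials is classical in the theory of planar vector fields [10]. Our contribution is to produce such chains inside the model of [1] with short rational data, and to reuse two coordinates for arbitrarily many passages. In both constructions the coordinates interact only through the simplex constraint on $w$.

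## 2 The Formalism: Rules, Objective, and Solver

**Rule System** A rule on an $n$-point input space is a pair $(A^{(r)},b^{(r)})$. The matrix $A^{(r)}$ is the indicator matrix of a partition into $m_r$ clusters, and $b^{(r)}$ is a distribution on the clusters. The rule is *binary* if $m_r=2$. Stacking $K$ rules gives $(A,b)$ with $m=\sum_r m_r$ rows. Different rules may share a partition or coincide. Inputs with identical columns of $A$ form a *de-overlap cell*, and $K'$ is the number of cells.

**Objective** The problem of [1] is to minimize, over $p\in\Delta^n$ and $w\in\Delta^m$,

$$F(p,w)=\sum_{i=1}^m w_i(Ap-b)_i^2+\lambda_pP_p(p)+\lambda_w\Big(\alpha\sum_{r=1}^K\sqrt{m_r}\,\|w_{g_r}\|_2+(1-\alpha)\|w\|_2^2\Big). \tag{1}$$

Here $w_{g_r}$ is the block of weights of rule $r$, and $P_p(p)$ is the sum of the squared masses of the cells. Rule $r$ is *selected*, or *active*, if $w_{g_r}\ne0$. Every feasible pair has $F\ge F_0:=\lambda_w\alpha+\lambda_p/K'$, and we measure the objective from this baseline.

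**Solver** From a starting distribution $p^0$, the solver computes

$$w^t=\arg\min_w F(p^t,w),\qquad p^{t+1}=\arg\min_pF(p,w^t). \tag{2}$$

We assume both steps are exact and write $F^t=F(p^t,w^t)$.

## 3 Lower Bounds for Rule Realization and Selection

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Asymptotic notation refers to $N\to\infty$, and constants may depend on the hyperparameters. The proofs are in the supplementary material.

**Theorem 1.** *Fix rational $\lambda_p>0$, $\lambda_w>0$ and $\alpha\in[0,1)$. For every large $N$ there is a system of $K=\Theta(N^2)$ binary rules on $n=O(N^{10})$ points, with rational probabilities of $O(\log N)$ bits, such that:*

*(1) Every local minimizer of (1) is a global minimizer.*

*(2) If $p^0$ is drawn uniformly from $\Delta^n$, the following holds with probability $1-O(N^{-2})$. The iterates converge to a global minimizer $(p^\star,w^\star)$. For every $t<\mathrm{tow}(N)$,*
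$$F^t-F_0\ge1.03\,\big(F(p^\star,w^\star)-F_0\big),$$
*and at least $3\%$ of all rules are selected by $w^\star$ but not by $w^t$.*

**Theorem 2.** *Fix $\lambda_p=0$, rational $\lambda_w>0$ and rational $\alpha\in[0,1)$. For every large $N$ there is a system of $K=\Theta(N^7)$ binary rules on four points, with rational probabilities of $\mathrm{poly}(N)$ bits, with the following property. Let $p^0$ be the uniform distribution or any distribution sufficiently close to it. Then there is a finite time $T$, up to which all steps of (2) have unique solutions, such that for every $t<\mathrm{tow}(N)$,*
$$F^t-F_0\ge1.4\,(F^T-F_0),$$
*and $w^T$ puts mass $1-o(1)$ on rules that $w^t$ does not select.*

**Interpretation** Both theorems include the value $\alpha=0.8$ used in the experiments of [1]. Both inputs have $\mathrm{poly}(N)$ bits, so the delay is not hidden in long numbers. Stopping tests based on progress do not help either. The total decrease of the objective is bounded by a constant, so one of the first $\mathrm{tow}(N)$ iterations decreases it by $O(1/\mathrm{tow}(N))$. Any larger tolerance stops the solver while the bounds above still apply.

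## 4 Alternating Solvers on Binary Rules

Take the input space $\mathbb F_2^k$, so that $n=2^k$. Each nontrivial character $\chi:\mathbb F_2^k\to\{\pm1\}$ splits it into halves. Fix a unit of length $\ell>0$ and define coordinates $x_\chi$ by $p(\chi=1)=\frac12+\ell x_\chi$. Then

$$p=\frac1n\Big(1+2\ell\sum_\chi x_\chi\chi\Big),\qquad \|p\|_2^2=\frac1n\Big(1+4\ell^2\sum_\chi x_\chi^2\Big).$$

In particular, any coordinates with $2\ell\sum_\chi|x_\chi|<1$ describe an interior point of $\Delta^n$.

A rule with *target* $c$ on $\chi$ asks for the masses $(\frac12+\ell c,\frac12-\ell c)$ on the two halves. Both of its components have squared error $\ell^2e_r$, where $e_r=(x_\chi-c)^2$. The characters we use will separate points, so $K'=n$ and $P_p(p)=\|p\|_2^2$. Put

$$B=\lambda_w(1-\alpha)/\ell^2,\qquad \gamma=4B\lambda_p/n .$$

### 4.1 The $w$-Solver: a Shared Threshold

By symmetry and strict convexity, the optimal $w$ has the form $w_{g_r}=\frac{u_r}{2B}(1,1)$. The group lasso term is then constant. What remains is to minimize $\sum_r(u_re_r+u_r^2/2)$ over $u\ge0$ with $\sum_ru_r=B$. The solution is

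$$u_r=(\nu-e_r)_+,\qquad\text{where } W(\nu):=\sum_r(\nu-e_r)_+=B. \tag{3}$$

We call $u_r$ the *weight* of rule $r$ and $\nu$ the *threshold*. The total weight $W$ is strictly increasing where it is positive. Hence $W(\bar\nu)\le B$ implies $\nu\ge\bar\nu$, and $W(\bar\nu)\ge B$ implies $\nu\le\bar\nu$. By duality, $\min_wF(p,w)=F_0+(\ell^2/B)\,G(p)$, where

$$G(p)=\gamma\sum_\chi x_\chi^2+\max_{\bar\nu}\Big(B\bar\nu-\frac12\sum_r(\bar\nu-e_r)_+^2\Big). \tag{4}$$

The maximum is attained at $\bar\nu=\nu$.

### 4.2 The $p$-Solver: Weighted Means

For fixed weights, the $p$-solver minimizes $\sum_ru_re_r+\gamma\sum_\chi x_\chi^2$. This separates over the characters and gives

$$x_\chi'=\frac{\sum_{r\text{ on }\chi}u_rc_r}{\sum_{r\text{ on }\chi}u_r+\gamma}, \tag{5}$$

provided the denominators are positive and the result is feasible.

Suppose the active targets on a coordinate are $z+o_1,\dots,z+o_R$, with $\sum o_r=0$ and $\sum o_r^3=-\gamma z$. We call this a *balanced cluster* with center $z$. Put $Q=\sum o_r^2$ and write the coordinate as $z+v$. The cluster has total weight $R\nu-Q-Rv^2$, and $\sum u_ro_r=2Qv+\gamma z$. So (5) becomes

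$$v'=\frac{2Q\,v}{2Q+R(\nu-\theta-v^2)},\qquad \theta=\frac{3Q-\gamma}{R}. \tag{6}$$

The center is thus a fixed point for every threshold at which this cluster is the active set. If $Q>0$, it attracts geometrically when $\nu>\theta$. When $\nu=\theta$ it repels, but only at a cubic rate. We call $\theta$ the *critical threshold*.

## 5 Hard Rule Sets

A coordinate that contracts for $T$ iterations ends exponentially close to its center. If the threshold then drops to exactly its critical value, the coordinate needs exponentially many iterations in $T$ to leave. Both constructions repeat this step.

### 5.1 A Rule Set without Spurious Minima

Let $\ell=1/(13N)$, $D=\lfloor B/3\rfloor$ and $L=\lfloor D/30\rfloor$. Let $n$ be a power of two in $[N^{10},2N^{10})$. Then $D=\Theta(N^2)$ and $\gamma=\Theta(N^{-8})$. Choose distinct nontrivial characters $\chi_0,\dots,\chi_{N+D}$ that separate points, and call their coordinates $x_0,\dots,x_{N+D}$. The rules are as follows.

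- Each *anchor* $x_{N+1},\dots,x_{N+D}$ has the single target $0$.
- The coordinate $x_0$ has the eight targets $\pm h_{0,1},\dots,\pm h_{0,4}$.
- Each *switch* $x_j$, $1\le j\le N$, has the thirteen targets
$$a_j,\quad 2z-a_j,\quad z+\delta,\quad z+\delta,\quad z-2\delta,\quad z\pm h_{j,1},\ \dots,\ z\pm h_{j,4},$$
together with their thirteen negatives.
- The last switch also has a *payload* of $L$ copies of $z$ and $L$ copies of $-z$.

Put $Q_0=2\sum_lh_{0,l}^2$. For $1\le j\le N$, put

$$Q_j=2(z-a_j)^2+6\delta^2+2\sum_lh_{j,l}^2,\qquad \theta_j=3a_j^2-\gamma/2,$$

$$\Lambda_j(\nu)=(D+8)\nu-Q_0+\sum_{1\le i<j}(13\nu-Q_i)+\sum_{j\le i\le N}(2\nu-2a_i^2).$$

The function $\Lambda_j$ is the total weight when the switches before $j$ sit at $\pm z$ and all other coordinates are zero. Its slope is $\Gamma_j=D+8+2N+11(j-1)$.

**Proposition 1.** *The parameters can be chosen rational, with $O(\log N)$ bits, so that $z\to2$, $a_j\to1$ and $\delta,h_{j,l}\to0$ uniformly in $j$, and*
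$$6\delta^3=\gamma z,\qquad \Lambda_j(\theta_j)=B\quad(1\le j\le N),\qquad \theta_j-\theta_{j+1}\ge30/D\quad(1\le j<N).$$

The first identity makes the thirteen positive targets a balanced cluster with center $z$. The second makes switch $j$ exactly critical once its predecessors have moved to $\pm z$.

### 5.2 A Rule Set on Four Points

Now let $n=4$ and $\gamma=0$, and call the three coordinates $s,x,y$. The coordinate $s$ is a clock that moves along a row of stations. At successive stations, $x$ and $y$ take turns being critical. When the critical one has grown enough, it raises the threshold and brings the next station within reach.

Let $q$ be the denominator of $\lambda_w(1-\alpha)$ and let $\ell=1/(qN^3)$. Then $B=\Theta(N^6)$, and $M_j=jB/N$ is an integer.

**Proposition 2.** *For $N\le j\le3N+1$ there are integers $R_j=\Theta(N^3)$, rationals $\theta_j=N/j+O(N^{-3})$, and nonempty multisets $\mathcal L_j$ of nonzero rationals, closed under negation. All numbers have $\mathrm{poly}(N)$ bits, and:*

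*(1) $\mathcal L_j\cup\mathcal L_{j+2}\cup\cdots$ has $R_j$ elements, whose squares sum to $R_j\theta_j/3$.*

*(2) If $j<3N$ and $c\in\mathcal L_j$, then $\theta_{j+1}+\frac1{25N}\le c^2\le\theta_j-\frac1{25N}$. If $j\ge3N$ and $c\in\mathcal L_j$, then $c^2=\frac19+o(1)$.*

*(3) For $N\le j\le 3N$ we have $\Lambda_j(\theta_j)=B$, where now*
$$\Lambda_j(\nu)=M_j\nu+R_j(\nu-\theta_j/3)+R_{j+1}(\nu-\theta_{j+1}/3).$$

Place the *layer* $\mathcal L_j$ as targets on $x$ for even $j$, and on $y$ for odd $j$. By part (1), the layers $j,j+2,\dots$ form a balanced cluster with center $0$ and critical threshold $\theta_j$. We write $\Gamma_j=M_j+R_j+R_{j+1}$ for the slope of $\Lambda_j$.

For $N\le j\le3N$, let $\varepsilon_j=2^{-N^2(3N+1-j)}$. Choose a dyadic $d_j>0$ with $O(N^3)$ bits such that

$$\eta_j:=d_j^2-\theta_j\in[\varepsilon_j^2,\,2\varepsilon_j^2].$$

*Station* $j$ consists of $M_j$ copies of the target $\zeta_j$ on $s$, where $\zeta_N=0$ and $\zeta_{j+1}=\zeta_j+d_j$. In total there are $K=\Theta(N^7)$ rules.

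Since $\gamma=0$, translating a coordinate together with its targets does not change the iteration. We translate so that the uniform distribution corresponds to $(s,x,y)=(0,\varepsilon_N/2,\varepsilon_N/2)$. All targets are $O(N)$ and $\ell=O(N^{-3})$, so the update (5) is feasible.

## 6 Discussion

**Convergence versus Time** Theorem 1 grants what the discussion of local convergence in [1] could not: the iterates converge, the limit is optimal, and both subproblems are strongly convex. Even so, the time to a useful answer has no elementary bound. Polynomially many random restarts do not repair this if the polynomial is $o(N^2)$, since with high probability all of them are slow.

**Limits of De-Overlap** De-overlap bounds the cost of one $p$-step in terms of $K'$. Theorem 2 shows that for $\lambda_p=0$ it gives no elementary bound on the number of steps, already at $K'=4$. We have not extended this to $\lambda_p>0$ or to $K'=3$.

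**Exact Arithmetic** The constructions rely on exact criticality and exact subproblem solutions. They make no claim about rounded arithmetic, perturbed data, or the noisy updates that [1] also suggests. They are lower bounds for this solver, not for the optimization problem, and we prove no matching upper bound.

---

# Supplementary Material

## 1 Proofs of Main Theorems

Throughout, $N$ is large. Unsubscripted $c$ and $C$ in estimates denote positive constants that do not depend on $N$, $j$ or $t$. We begin with the passage near a critical center, which both proofs use.

**Lemma 1.** *Let $v_0\neq0$ and $v_{t+1}=v_t/\big(1+A(\delta_t-v_t^2)\big)$, with $A>0$, $\delta_t\ge0$ and $Av_t^2\le\frac12$.*

*(1) $v_{t+1}^{-2}\ge v_t^{-2}-2A$.*

*(2) The sequence cannot continue forever if $\delta_t\le v_t^2/2+\rho_t$ for all large $t$, where $\rho_t\ge0$ is summable.*

*Proof of Lemma 1.* Part (1) follows from $v_{t+1}^{-2}\ge v_t^{-2}(1-Av_t^2)^2$.

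For part (2), we have $|v_{t+1}|\ge|v_t|/(1+A\rho_t)$ for large $t$, so $\underline v=\inf_t|v_t|>0$. Eventually $\delta_t-v_t^2\le-\underline v^2/4$. Then $|v_t|$ grows geometrically, contradicting $Av_t^2\le\frac12$. $\square$

### 1.1 The Rule Set without Spurious Minima

Let $\varepsilon=N^{-2}$. Call a state *regular* if $|x_0|\le1/5$, every switch has $|x_j|\le3.1$, and every anchor has $|x_i|\le\varepsilon$. The update (5) is a weighted mean of the targets and $0$. It sends anchors and unused coordinates to zero, and $2\ell(3.1N+1)<1$. So its output is always feasible, interior and regular.

In a regular state, $\nu\in(2.9,3.01)$. Indeed, the two payload targets are too far apart to be active together, so $W(2.9)\le2.9(D+L+26N+8)<B$. The anchors alone give $W(3.01)>B$. For such thresholds all eight rules on $x_0$ are active, and (6) gives $|x_0'|\le|x_0|/2$.

**Lemma 2.** *Let switch $j$ have value $x$ with $|x|\le3.1$, and let $\nu\in[2.9,3.01]$.*

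*(1) If $|x|\le1/5$, its active targets are exactly $\pm a_j$.*

*(2) Its 26 non-payload rules weigh at most $13\nu-Q_j$. If $\big||x|-z\big|\le1/2$, the active ones are the thirteen with the sign of $x$.*

*(3) If $|x|\ge1/5$, then under any sequence of thresholds in $[2.9,3.01]$ the switch stays outside $(-1/5,1/5)$ and converges geometrically to $\pm z$.*

*Proof of Lemma 2.* By symmetry, let $x\ge0$. Up to $o(1)$, the non-payload targets are $\pm1$, $\pm3$ and eleven copies each of $\pm2$. Those near $-2$ and $-3$ are inactive. Part (1) holds because $1.2^2<2.9$ and $1.8^2>3.01$.

For part (2), first let $|x-z|\le1/2$. Since $1.5^2<2.9$ and $2.5^2>3.01$, exactly the positive targets are active. They weigh $13\nu-Q_j-13(x-z)^2$. Otherwise, the eleven targets near $2$ weigh at most $11(\nu-\frac14)+o(1)$. At most two other targets are active, because those near $-1$ and $3$ cannot both be. The total is at most $13\nu-2.75+o(1)$, while $Q_j=2+o(1)$.

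For part (3), ignore the payload at first and consider three ranges.

- Let $x\in[1/5,1]$. Consider the drift $\sum_r u_r(c_r-x)-\gamma x$ with the limiting targets and $\gamma=0$. Positive targets contribute nonnegatively. If $-1$ is active, the pair $\pm1$ contributes $2x(x^2+3-\nu)\ge0.012$. If not, then $x>0.7$ and the targets at $2$ contribute more than $13$. The drift is uniformly continuous in the targets and $\gamma$, so the true drift exceeds $0.01$. The denominator of (5) is below $80$, so $x'\ge x+10^{-4}$.
- Let $x\in[1,3.1]$. The targets near $2$ have total weight at least $17.6$. The only other active targets are at distance $1+o(1)$ from $z$ and have total weight at most $6.02$. Hence $|x'-z|\le1/2$.
- Let $|x-z|\le1/2$. Then (6) gives $|x'-z|\le|x-z|/2$.

The payload replaces $x'$ by a convex combination of $x'$ and $z$, which preserves all three conclusions. $\square$

Call a switch *central* if $|x_k|<1/5$. By (6), a central switch obeys

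$$x_k'=\frac{x_k}{1+(\nu-\theta_k-x_k^2)/(2a_k^2)}. \tag{7}$$

In a regular state, Lemma 2 gives $W(\theta_j)\le\Lambda_j(\theta_j)=B$ whenever switches $j,\dots,N$ are central. Therefore

$$\text{switches } j,\dots,N \text{ central}\ \Longrightarrow\ \nu\ge\theta_j. \tag{8}$$

If in addition $\big||x_i|-z\big|\le1/2$ for $1\le i<j$, then $W(\nu)=B$ reads

$$\Gamma_j(\nu-\theta_j)=\sum_{i>N}x_i^2+8x_0^2+13\sum_{1\le i<j}(|x_i|-z)^2+2\sum_{j\le i\le N}x_i^2. \tag{9}$$

*Proof of Theorem 1.* **Local minimizers.** A local minimizer $(p,w)$ is optimal in each block by convexity, so it is a fixed point of the solver. Thus $p$ is regular and interior, all coordinates other than the switches vanish, and each switch is central or equal to $\pm z$. The optimal $w$ depends continuously on $p$, so $p$ is a local minimizer of $G$.

Suppose the set $U$ of central switches is nonempty. Take $k\in U$ and vary $x_k$ alone. The active rules do not change locally. If there are $\Gamma\ge D$ of them, then $\nu=\nu^\circ+2x_k^2/\Gamma$ with $\nu^\circ$ independent of $x_k$. Differentiating (4) gives

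$$\frac{\partial G}{\partial x_k}=2\sum_{r\text{ on }\chi_k}u_r(x_k-c_r)+2\gamma x_k=4x_k\big(\nu^\circ-\theta_k-(1-2/\Gamma)x_k^2\big).$$

So $G$ is locally an even quartic in $x_k$ with negative leading coefficient. Such a quartic has a local minimum only at $0$, and only if $\nu^\circ>\theta_k$. Hence $x_k=0$ and $\nu>\theta_k$ for all $k\in U$.

Now let $j=\min U$. A switch weighs more at $\pm z$ than at $0$, so $W(\theta_j)\ge\Lambda_j(\theta_j)=B$. This gives $\nu\le\theta_j$, a contradiction.

Every local minimizer therefore has all switches at $\pm z$ and all other coordinates zero. These $2^N$ points have the same value by symmetry, and a global minimizer is among them. This proves part (1).

**The start.** For uniformly random $p^0$, the mass of a half of the input space has law $\mathrm{Beta}(n/2,n/2)$, with variance below $1/(4n)$. Apply Chebyshev's inequality and a union bound. With probability $1-O(D/(n\ell^2\varepsilon^2))=1-O(N^{-2})$, we have $0<|x_i^0|\le\varepsilon$ for all $0\le i\le N+D$. Assume this from now on.

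**Order of departures.** Let $\tau_0=0$, and let $\tau_j$ be the first time at which one of the switches $j,\dots,N$ is not central. For $t<\tau_j$, (8) gives $\nu^t\ge\theta_j$. If $k>j$ and $|x_k|\le\varepsilon$, the denominator in (7) is then at least $1+13/D\ge2^{1/D}$. Thus

$$|x_k^t|\le\varepsilon\,2^{-t/D}\qquad(k>j,\ t\le\tau_j). \tag{10}$$

If $\tau_j$ is finite, it is therefore switch $j$ that departs at that time.

Suppose $\tau_1,\dots,\tau_{j-1}$ are finite and $\tau_j$ is not. The earlier switches converge geometrically to $\pm z$. The later switches and $x_0$ converge geometrically to $0$, and the anchors vanish. By (9), for large $t$ the difference $\nu^t-\theta_j$ is at most $(x_j^t)^2/2$ plus a summable term. This contradicts Lemma 1(2). So every $\tau_j$ is finite, and by Lemma 2(3) the iterates converge to a global minimizer.

**Waiting times.** Apply Lemma 1(1) to switch $j$ between $\tau_{j-1}$ and $\tau_j$, where $2A=a_j^{-2}\le2$. Together with (10), it gives

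$$25\ge N^4\,4^{\tau_{j-1}/D}-2(\tau_j-\tau_{j-1}).$$

Since $D=O(N^2)$, it follows that $\tau_j/D\ge2\cdot2^{\tau_{j-1}/D}$. Hence $\tau_N\ge\mathrm{tow}(N)$.

**The gap.** Before $\tau_N$ no payload rule is selected, whereas $L$ of them are selected in the limit. As $K=D+2L+26N+8$, we have $L/K\to1/32>0.03$.

For $t<\tau_N$, taking $\bar\nu=3$ in (4) gives

$$G(p^t)\ge3B-\tfrac92(D+26N+8)=(\tfrac92-o(1))D.$$

At the limit, the anchors and $L$ payload rules have zero error, so

$$G(p^\star)\le\gamma Nz^2+\frac{B^2}{2(D+L)}=\Big(\frac92\cdot\frac{30}{31}+o(1)\Big)D.$$

Since $31/30>1.03$, part (2) follows. $\square$

### 1.2 The Rule Set on Four Points

We now use the notation of Sec. 5.2. Fix a stage $j$ with $N\le j<3N$, and rename the coordinates so that $x$ carries layer $j$. Write $\theta,d,\eta,\Gamma$ for $\theta_j,d_j,\eta_j,\Gamma_j$, and put

$$s=\zeta_j+\sigma d,\qquad E=R_jx^2+R_{j+1}y^2,\qquad \sigma_*=N^2\eta .$$

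Note that $E/\Gamma=O(N^{-3})(x^2+y^2)$.

Suppose $|x|,|y|\le2^{-N^2}$. Since $(t)_+\ge t$, the layers weigh at least

$$\Lambda_j(\bar\nu)-M_j\bar\nu-E \tag{11}$$

at any threshold $\bar\nu$. By Proposition 2(2), no layer before $j$ is active if $\bar\nu\le\theta+\frac1{30N}$. If $|\bar\nu-\theta|\le\frac1{30N}$, exactly the layers from $j$ on are active, and (11) is their exact weight. When the actual threshold lies in this range, (6) gives

$$x'=\frac{x}{1+\frac{3}{2\theta}(\nu-\theta-x^2)}. \tag{12}$$

**Lemma 3.** *Suppose $\sigma\in[0,1]$ and $0<|x|,|y|\le\varepsilon_{j+1}$.*

*(1) Only stations $j$ and $j+1$ can be active, and $\max\{0.7\theta,\ \theta-2\sigma d^2\}\le\nu\le d^2+E/\Gamma$.*

*(2) $0<x'/x\le e^{C(\sigma+x^2)}$ and $0<y'/y\le e^{C(\sigma+y^2)-c/N}$.*

*(3) $\sigma'\in[0,1]$. If $\sigma\ge\sigma_*$, then $\sigma'\ge\min\{1,(1+\frac1{8N})\sigma\}$. If $x^2\ge N^6\eta$, then $\sigma'\ge\sigma_*$.*

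*(4) If $\sigma=0$ and $x^2+y^2\le5\eta$, then $\nu=\theta+E/\Gamma<d^2$ and $\sigma'=0$.*

*Proof of Lemma 3.* For part (1), let $\nu_+=d^2+E/\Gamma$. At this threshold, stations $j$ and $j+1$ weigh at least

$$M_j\big(2\nu_+-\sigma^2d^2-(1-\sigma)^2d^2\big)\ge M_j\nu_+ .$$

Adding (11) gives $W(\nu_+)\ge B+\Gamma\eta$, so $\nu\le\nu_+$. Earlier stations are at distance at least $d_{j-1}>\sqrt{\nu_+}$, so they are inactive.

If station $j+2$ exists, let $\bar\nu=((1-\sigma)d+d_{j+1})^2$ be its squared distance from $s$. At this threshold, station $j+1$ weighs at least $M_{j+1}d_{j+1}^2$. Using (11) with $j+1$ in place of $j$, we obtain

$$W(\bar\nu)\ge\Lambda_{j+1}(d_{j+1}^2)-(R_{j+1}+R_{j+2})\varepsilon_{j+1}^2\ge B.$$

So station $j+2$ and all later ones are inactive.

At the threshold $\theta-2\sigma d^2$, no station other than $j$ is active, and that station weighs at most $M_j\theta$. The layers weigh no more than they do at $\theta$, which is $B-M_j\theta-E$. Hence $\nu\ge\theta-2\sigma d^2$. At the threshold $0.7\theta$, the stations weigh at most

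$$M_{j+1}\theta\big[(0.7-\sigma^2)_++(0.7-(1-\sigma)^2)_+\big]\le(0.9+o(1))B,$$

and the layers weigh $O(N^3)$. Hence $\nu\ge0.7\theta$.

For part (2), take $x>0$ by symmetry. A pair of targets $\pm c_r$ contributes between $0$ and $4c_r^2x$ to the numerator of (5). The contribution of the last layer on $x$ is positive, because that layer is active when $\nu\ge0.7\theta$. No layer before $j$ is active. So the numerator lies in $(0,\frac23R_j\theta x]$, and the denominator is at least $R_j(\nu-\theta/3-x^2)$. The same reasoning applies to $y$, and

$$\frac{x'}x\le\Big(1-\frac{3(\theta-\nu+x^2)}{2\theta}\Big)^{-1},\qquad \frac{y'}y\le\Big(1-\frac{3(\theta_{j+1}-\nu+y^2)}{2\theta_{j+1}}\Big)^{-1}.$$

By part (1), both subtracted fractions lie in $[-1,\frac12]$, where $(1-t)^{-1}\le e^{\max\{2t,\,t/2\}}$. Now use $\theta-\nu\le2\sigma d^2$ and $\theta-\theta_{j+1}\ge\frac2{25N}$.

For part (3), let $P=B-O(N^3)$ be the total weight of the stations, and let $\rho=M_jd^2/P$. By (5), $\sigma'$ is the fraction of $P$ carried by station $j+1$. If both stations are active, the weights of their individual rules differ by $(2\sigma-1)d^2$. Solving for the fraction gives

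$$\varphi=\frac{j+1}{2j+1}\,(1-\rho+2\rho\sigma).$$

Station $j+1$ is inactive exactly when $\varphi\le0$, and station $j$ exactly when $\varphi\ge1$. So $\sigma'$ is $\varphi$ clipped to $[0,1]$.

We have $\rho\ge M_j\theta/B=1-O(N^{-3})$. The layers weigh no more than they do at $\nu_+$, where (11) equals $B+\Gamma\eta-M_j\nu_+$. Hence $P-M_jd^2\ge E/2-\Gamma\eta$, which gives $1-\rho\ge cN^{-3}x^2-C\eta$. As $2j+1<6N$,

$$\varphi\ge\Big(1+\frac1{7N}\Big)\sigma+cN^{-3}x^2-C\eta .$$

Both claims follow.

For part (4), we have $\theta+E/\Gamma<d^2$. At this threshold station $j$ is the only active station, and (11) shows that the total weight is $B$. $\square$

In these states all three coordinates carry positive weight, so the $p$-step is unique.

*Proof of Theorem 2.* Put $\xi_N=\varepsilon_N$ and $\xi_{j+1}=\varepsilon_j2^{-1/\xi_j}$, so that $\xi_j\le\varepsilon_j$. We construct times $T_N<\dots<T_{3N}$ such that at time $T_j$,

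$$s=\zeta_j,\qquad 0<|x|\le\xi_j,\qquad 0<|y|\le\varepsilon_j, \tag{13}$$

where $x$ is the coordinate that carries layer $j$.

At the uniform distribution, Lemma 3(4) shows that station $N$ is the only active station, with a strict margin. By continuity and Lemma 3(2), (13) holds at $T_N=1$ for all nearby starts. Now assume (13) for some $j<3N$. The stage has three phases.

**Waiting.** This phase lasts while $x^2<4\eta$. By Lemma 3(2) and (4), $\sigma$ stays zero and $|y|$ shrinks by a factor $e^{-c/N}$ per step. Moreover $0\le\nu-\theta\le(x^2+y^2)/2$. Apply Lemma 1 to (12), where $2A=3/\theta\le10$. The phase ends, and it lasts at least

$$\frac1{10}\Big(\xi_j^{-2}-\frac1{4\eta}\Big)\ge\frac{\xi_j^{-2}}{20}$$

steps. At its end, $|y|\le\varepsilon_j\exp(-c\,\xi_j^{-2}/N)$.

**Opening.** This phase lasts until $\sigma\ge\sigma_*$. During it, $|y|$ does not increase and $|x|$ at most doubles per step, by Lemma 3(2). Equation (12) applies by Lemma 3(1). Since $x^2\ge4\eta$ and $y^2\le\eta$, we have

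$$\nu-\theta\le\eta+E/\Gamma\le x^2/2.$$

So $|x|$ grows by a factor of at least $1+c\eta$ per step. By Lemma 3(3), the phase ends at most one step after $x^2$ reaches $N^6\eta$. Throughout, $|x|\le4N^3\sqrt\eta\le\varepsilon_{j+1}$.

**Transit.** As long as $|x|,|y|\le\varepsilon_{j+1}$, Lemma 3(3) makes $\sigma$ grow by a factor of at least $1+\frac1{8N}$ per step until it equals $1$. This takes $O(N\log(1/\eta))=O(N^4)$ steps, and the values of $\sigma$ over these steps sum to $O(N)$. By Lemma 3(2), $|x|$ and $|y|$ grow by a total factor of at most

$$\exp\big(O(N)+O(N^4)\varepsilon_{j+1}^2\big)=e^{O(N)}.$$

Since $\varepsilon_{j+1}=2^{N^2}\varepsilon_j$, induction over the steps shows that the condition $|x|,|y|\le\varepsilon_{j+1}$ persists.

Let $T_{j+1}$ be the time at which $\sigma$ reaches $1$. Then $s=\zeta_{j+1}$ and $0<|x|\le\varepsilon_{j+1}$. Using $1/\xi_j\ge2^{N^2}$, we also get

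$$0<|y|\le\varepsilon_j\exp\big(O(N)-c\,\xi_j^{-2}/N\big)\le\xi_{j+1}.$$

This is (13) for $j+1$, with the roles of $x$ and $y$ exchanged.

**Conclusion.** We have $1/\xi_N\ge2$ and $1/\xi_{j+1}\ge2^{1/\xi_j}$. Therefore

$$T_{2N}\ge\xi_{2N-1}^{-2}/20\ge1/\xi_{2N-1}\ge\mathrm{tow}(N).$$

At time $T_j$, the argument of Lemma 3(4), which also applies for $j=3N$, shows that $\nu=N/j+o(1)$ and that station $j$ is the only active station. The layers contribute $O(N^3)$ to (4), so

$$G(p^{T_j})=B\nu-\tfrac12M_j\nu^2+O(N^3)=(1+o(1))\frac{BN}{2j}.$$

Take $T=T_{3N}$. The objective is nonincreasing, so for $t\le T_{2N}$,

$$G(p^t)\ge G(p^{T_{2N}})=(\tfrac32+o(1))\,G(p^T).$$

Finally, $w^T$ puts mass $1-O(N^{-3})$ on station $3N$, which is not selected at any time up to $T_{2N}$. $\square$

## 2 Rational Tuning of the Rule Sets

We use Lagrange's four-square theorem. Applied to the integer $ab$, it writes a nonnegative rational $a/b$ as a sum of four rational squares of comparable bit length.

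*Proof of Proposition 1.* Let $\delta$ be the multiple of $N^{-4}$ nearest to $(\gamma/3)^{1/3}=\Theta(N^{-8/3})$. Put $z=6\delta^3/\gamma$, so that $z=2+O(N^{-4/3})$.

Let $\kappa=N^{-1/2}$. Define auxiliary reals $\bar\theta_j=(Y+j\kappa)/\Gamma_j$, where $Y$ solves the linear equation

$$Y=B+\frac23\sum_{j=1}^N(\bar\theta_j+\gamma/2).$$

Since $\sum_j1/\Gamma_j=O(1/N)$, we have $Y=B+O(N)$ and $\bar\theta_j=3+O(1/N)$. Let $a_j$ be the multiple of $N^{-4}$ nearest to $\sqrt{(\bar\theta_j+\gamma/2)/3}$. Then

$$a_j=1+O(1/N),\qquad\theta_j=\bar\theta_j+O(N^{-4}),\qquad\Gamma_j\theta_j=Y+j\kappa+O(N^{-2}).$$

For $j<N$, it follows that

$$\theta_j-\theta_{j+1}=\frac{11\bar\theta_j-\kappa}{\Gamma_{j+1}}+O(N^{-4})\ge\frac{30}D .$$

Write $H_j=\sum_lh_{j,l}^2$. The equations $\Lambda_j(\theta_j)=B$ are equivalent to

$$2H_0=\Gamma_1\theta_1-2\sum_ia_i^2-B,$$

$$2H_j=\Gamma_{j+1}\theta_{j+1}-\Gamma_j\theta_j+2a_j^2-2(z-a_j)^2-6\delta^2\qquad(1\le j<N).$$

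Each right-hand side is a rational with $O(\log N)$ bits and equals $\kappa+O(1/N)>0$. Lagrange's theorem supplies the $h_{j,l}$, which are $O(N^{-1/4})$. Set $h_{N,l}=0$. $\square$

**Lemma 4.** *For rational $\mu\in[\frac1{10},2]$ there are rationals $c_1,\dots,c_4=\sqrt\mu+O(N^{-2})$ with $\sum_lc_l^2=4\mu$. Their bit length is linear in that of $\mu$ plus $\log N$.*

*Proof of Lemma 4.* Choose $P\in\mathbb Q^4$ with $\|P\|_2^2=4\mu$, and let $V=\sqrt\mu\,(1,1,1,1)$. Changing the sign of $P$ if needed, we may assume $\langle P,V\rangle\le0$, so that $\|P-V\|_2\ge\frac12$. Round the entries of $V$ to multiples of $N^{-2}$ to obtain $V'$. Reflect $P$ in the hyperplane through the origin orthogonal to $P-V'$. The image is rational and has the same norm as $P$. It is a Lipschitz function of $V'$ near $V$ and equals $V$ when $V'=V$. So it lies within $O(N^{-2})$ of $V$. $\square$

*Proof of Proposition 2.* Put $\bar\theta_j=N/j$ and $\bar\mu_j=(\bar\theta_j+\bar\theta_{j+1})/2$. Set $R_{3N}=R_{3N+1}=8N^3$. For $j=3N-1,\dots,N$, let $R_j$ be the multiple of $8$ nearest to

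$$R_{j+2}\,\frac{3\bar\mu_j-\bar\theta_{j+2}}{3\bar\mu_j-\bar\theta_j}=R_{j+2}\big(1+\Theta(1/N)\big).$$

Then $R_j=\Theta(N^3)$ and $R_j-R_{j+2}=\Theta(N^2)$.

Set $\theta_{3N+1}=\bar\theta_{3N+1}$, and define $\theta_{3N},\dots,\theta_N$ in turn by the linear equations $\Lambda_j(\theta_j)=B$. This gives part (3). These rationals have $O(N\log N)$ bits, and $\theta_j=\bar\theta_j+O(N^{-3})$ because $M_j=\Theta(N^6)$.

With the convention $R_{3N+2}=R_{3N+3}=0$, let

$$\mu_j=\frac{R_j\theta_j-R_{j+2}\theta_{j+2}}{3(R_j-R_{j+2})}.$$

For $j\ge3N$ this is $\theta_j/3=\frac19+o(1)$. For $j<3N$, the choice of $R_j$ gives

$$3(R_j-R_{j+2})(\mu_j-\bar\mu_j)=R_j(\theta_j-3\bar\mu_j)-R_{j+2}(\theta_{j+2}-3\bar\mu_j)=O(1),$$

so $\mu_j=\bar\mu_j+O(N^{-2})$.

Apply Lemma 4 to $\mu_j$, and let $\mathcal L_j$ consist of $(R_j-R_{j+2})/8$ copies of $\pm c_1,\dots,\pm c_4$. Part (1) follows by telescoping. For $j<3N$, every $c\in\mathcal L_j$ has $c^2=\bar\mu_j+O(N^{-2})$, while $\bar\theta_j-\bar\theta_{j+1}\ge\frac1{10N}$. This gives part (2). $\square$
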